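\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{myh}{A.}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mc}{\mathcal}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Risk of Stochastic Primal-Dual Unrolling\\ in Sparse-View Tomography of Random Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest mean-squared error that an unrolled primal-dual network can reach in sparse-view X-ray CT, for every fixed depth and every schedule of angular sectors. The setting is the high-resolution limit of the planar parallel-beam Radon transform, with a band-pass detector and equally spaced views whose number is proportional to the resolution. The image and the additive noise are independent, locally stationary random fields of finite range. Neither need be Gaussian, apart from a white component of the noise. The subnetworks are arbitrary position-dependent Lipschitz maps with fixed receptive fields.

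The operator is deterministic, yet we prove that view aliasing acts as Gaussian noise in the limit. This gives an explicit recursion for the optimal error. The optimal dual subnetwork is built from a denoiser for the measurement noise, and it is a plain subtraction when that noise is Gaussian. For Gaussian noise and bounded non-constant i.i.d.\ pixels in a disc, one pass over ordered subsets matches the full-batch network of the same depth if and only if the views satisfy the classical angular sampling condition.
\end{abstract}

\section{Introduction}

Unrolled networks alternate small learned maps with calls to a forward operator and its adjoint. In tomography a standard example is the Learned Primal-Dual (LPD) network \cite{AO}. Its operator calls make it much more expensive than post-processing a single back-projection \cite{Jin}. Stochastic unrolling lowers this cost by using only a subset of the views in each layer \cite{Liu,TMS}.

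Tang, Mukherjee and Sch\"onlieb \cite{TMS} introduced the Learned Stochastic Primal-Dual (LSPD) network and argued that the saving can come at no loss of accuracy. Their analysis fixes the dual subnetwork to be a subtraction, and its constants are evaluated for a Gaussian operator. It leaves three questions about CT itself. What error can a network of given depth reach? When do subsets cost nothing? What should the dual subnetwork learn?

For Gaussian matrices, questions of this kind are answered by state evolution, a recursion that gives the limiting error of message passing \cite{BM}. It also gives the optimal error of first-order methods \cite{CMW}, and unrolled denoising networks can be trained to match it \cite{Karan}. State evolution has been extended to semirandom matrices \cite{DLS}, and recently to deterministic matrices with uniformly small entries under entrywise polynomial maps \cite{GJKP}. The Radon transform falls outside these results, because its normal operator couples neighbouring pixels with weights of order one. For random Fourier sampling, a frequency-dependent state evolution was observed numerically in \cite{Millard}.

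On the tomographic side, microlocal analysis describes the aliasing of linear reconstructions \cite{Stefanov,Katsevich} and the propagation of singularities through LPD \cite{AKOP}. It does not give the error of a nonlinear network. To our knowledge, no state evolution has been proved for the sparse-view Radon transform.

\subsection{Contributions of this work}

All results concern the high-resolution limit under assumptions A.1--3: band-pass parallel-beam data, random fields of finite range, and local subnetworks. The subsets are unions of angular sectors.

\begin{itemize}
\item \textbf{A Gaussian limit for equally spaced views.}
We prove that every such network has a limit, in which aliasing appears as Gaussian noise. This needs no random angles, random signs or random masks.

\item \textbf{The optimal error for every depth and schedule.}
We give matching upper and lower bounds. The lower bound allows any fixed number of channels, memory on both sides, and nonlinear dual subnetworks.

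\item \textbf{What the dual subnetwork should learn.}
It should estimate the non-white part of the noise from the current residual, subtract the estimate, and filter. For Gaussian noise, even if correlated and position-dependent, learning it brings no gain.

\item \textbf{A sharp threshold for the free lunch.}
At equal operator cost, optimal cyclic subsets are never worse than the full batch. For Gaussian noise and bounded non-constant i.i.d.\ pixels in a disc, one pass loses nothing at equal depth exactly when post-processing is already optimal.
\end{itemize}

Several ingredients are borrowed. The expansion of the normal operator into aliases, and their displacement, are from Stefanov \cite[Theorems 3.2 and 4.1]{Stefanov}. The correction applied to each denoiser is a frequency-wise version of the one in orthogonal and vector message passing \cite{MP,RSF}. Bounding an algorithm by an effective Gaussian channel follows \cite{CMW}. The moment estimate uses ideas of Nualart and Peccati \cite{NP} and of Mingo and Speicher \cite{MS}.

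\section{Algorithmic Framework}

\subsection{Background}

Let $N$ be the resolution and $V$ the number of views. The angles are $\theta_v=\pi v/V$. We write $e_\theta=(\cos\theta,\sin\theta)$, $e_v=e_{\theta_v}$ and $\xi^\perp=(-\xi_2,\xi_1)$. For a detector response $\varphi$, the projector and the data are
\begin{equation}\label{model}
(Ax)_{v,s}=N^{-1/2}\sum_{j\in\Z^2}\varphi(s-e_v\cdot j)\,x_j,\qquad b=Ax^\dagger+w,
\end{equation}
with $0\le v<V$ and $s\in\Z$. Sinograms are extended by zero to $\Z^2$.

There are thus two lattices. A pixel $j$ has \emph{position} $p_j=j/N$, and a sinogram site $i=(v,s)$ has position $p_i=(\theta,t)=(\theta_v,s/N)$. On either side, $dp$ denotes the limit of $N^{-2}$ times counting measure. This is Lebesgue measure for images and $(V/\pi N)\,d\theta\,dt$ for sinograms. \emph{Phase space} consists of pairs $z=(p,\xi)$ of a position and a frequency $\xi\in\T^2=[-\pi,\pi)^2$. Integrals over it use the measure $dp\,d\xi/(2\pi)^2$.

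\subsection{Stochastic primal-dual unrolling}

A \emph{schedule} is a fixed list $\Theta_1,\dots,\Theta_K\subset[0,\pi)$ of finite unions of intervals. Let $S_k$ keep the views with $\theta_v\in\Theta_k$ and set the others to zero. We study the networks
\begin{eqnarray*}
&&\textbf{Primal-dual unrolling with schedule }(\Theta_k)\textbf{:}\quad x_0=0,\ y_0=0\\
&&\mathrm{For}\ k=1,\dots,K\\
&&\left\lfloor\begin{array}{l}
y_k=\mc D_k(y_{k-1},\,S_kAx_{k-1},\,S_kb);\\
x_k=\mc P_k(x_{k-1},\,A^TS_ky_k).
\end{array}\right.
\end{eqnarray*}
The states have any fixed number of channels, and the operators act on each channel. The output $\hat x$ is one channel of $x_K$.

Taking every $\Theta_k=[0,\pi)$ gives LPD. With $K=1$ this is sinogram filtering, back-projection and post-processing. Cycling through a partition gives LSPD with angular blocks, and extra primal channels can hold the table of back-projections used for variance reduction in \cite{TMS}. One difference from \cite{TMS} is that our dual state stays attached to its own views. It is not relabelled as the state of the next block.

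\section{Theoretical Analysis}

\subsection{Generic Assumptions}

\begin{myh}\textbf{(Geometry)}
The ratio $\delta=V/N>0$ is fixed as $N\to\infty$. The response $\varphi$ is real and even. Its Fourier transform $\hat\varphi$ is smooth and is nonzero exactly on $\omega_0<|\omega|<\omega_1$, where $0<\omega_0<\omega_1<\pi$.
\end{myh}
The cutoff $\omega_0$ may be arbitrarily small. It removes the smooth part of the image, on which the unfiltered operator has norm of order $\sqrt N$.

A \emph{texture} on either lattice is a random field $T_i=F(p_i,(\zeta_{i+h})_{|h|\le r})$, where $\zeta$ is i.i.d.\ standard Gaussian and $r$ is fixed. We require the map $p\mapsto F(p,\cdot)\in L^2$ to be bounded, compactly supported and continuous almost everywhere. Examples include i.i.d.\ pixels with any square-integrable law, random scatterings of small shapes, and piecewise combinations of these.

\begin{myh}\textbf{(Image and noise)}
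The image $x^\dagger$ is a texture. The noise is $w=n^\dagger+\sigma\zeta'$, where $n^\dagger$ is a texture, $\zeta'$ is i.i.d.\ standard Gaussian and $\sigma>0$. The three underlying white noises are independent. We write $X=x^\dagger-\E x^\dagger$ and $n=n^\dagger-\E n^\dagger$.
\end{myh}

\begin{myh}\textbf{(Local subnetworks)}
Each subnetwork is a \emph{local map}: its output at site $i$ is $f(p_i,\text{patch of the inputs around }i)$. The function $f$ and the patch size do not depend on $N$. It is Lipschitz in the patch, uniformly in $p$, and $f(p,0)$ is bounded. It is continuous almost everywhere in $p$ and vanishes outside a bounded set of positions.
\end{myh}
This covers convolutional ReLU networks on a bounded field of view, with or without coordinate inputs.

\subsection{Estimation error bounds}

The bounds are expressed through a denoising problem. Freeze the position $p$ in a centred texture $T$. This gives a stationary field on $\Z^2$ with spectral density $s_T(p,\cdot)$. Let $\gamma(p,\cdot)\ge0$ be bounded and even, and observe
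\begin{equation}\label{channel}
Y=\sqrt\gamma\,T+\nu .
\end{equation}
Here $\sqrt\gamma$ acts as a Fourier multiplier and $\nu$ is independent unit white Gaussian noise. Define
\begin{equation}\label{tau}
e_T[\gamma]=\text{spectral density of }T-\E[T\mid Y],\qquad
\tau_T[\gamma]=\frac{e_T[\gamma]}{1-\gamma\,e_T[\gamma]} .
\end{equation}
These are functions on phase space. Comparison with the Wiener filter gives $e_T\le s_T/(1+\gamma s_T)$. Hence $0\le\tau_T\le s_T$, and $\tau_T=s_T$ if $T$ is Gaussian.

The geometry enters through a gain $q$, an alias shift $\kappa$, and a map $\Pi$ to the phase space of the sinogram. For $\xi=\omega e_\theta$ with $0<\theta<\pi$ and $0<|\omega|<\pi$, set
\[
q=\frac{2\delta\,\hat\varphi(|\xi|)^2}{|\xi|},\qquad
\kappa(p,\xi)=\Big(p+\frac{2\delta\,\xi^\perp}{|\xi|^2},\ \xi\Big),\qquad
\Pi(p,\xi)=\Big(\theta,\ e_\theta\cdot p;\ -\frac{\pi\omega}{\delta}\,e_\theta^\perp\cdot p \bmod 2\pi,\ \omega\Big).
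\]
The fibres of $\Pi$ are the orbits of $\kappa$. Writing $p=te_\theta+re_\theta^\perp$, we have $dp\,d\xi=|\omega|\,dt\,dr\,d\omega\,d\theta$, so $\Pi$ preserves measure locally.

Given $\gamma$ on the phase space of the image, define
\begin{align}
\beta[\gamma](\Pi z)&=\Big(\sigma^2+q\sum_{\ell\in\Z}\tau_X[\gamma](\kappa^\ell z)\Big)^{-1},\label{beta}\\
\Phi[\gamma](z)&=q\,\Big(\sigma^2+\tau_n\big[\beta[\gamma]\big](\Pi z)+q\sum_{\ell\ne0}\tau_X[\gamma](\kappa^\ell z)\Big)^{-1}.\label{Phi}
\end{align}
The sums have finitely many nonzero terms, and we set $\Phi=0$ outside the pass band. Let $\one_k$ be the indicator of the frequencies whose direction modulo $\pi$ lies in $\Theta_k$. The state evolution is
\begin{equation}\label{SE}
\gamma_0=0,\qquad \gamma_k=\one_k\,\Phi[\gamma_{k-1}]+(1-\one_k)\,\gamma_{k-1},\qquad
R(\Theta_1,\dots,\Theta_K)=\int e_X[\gamma_K].
\end{equation}

\begin{theorem}[Upper bound]\label{upper}
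Assume A.1--2. For every schedule and every $\varepsilon>0$, some network satisfying A.3 has
\[
\lim_{N\to\infty}N^{-2}\,\E\|\hat x-x^\dagger\|_2^2\le R(\Theta_1,\dots,\Theta_K)+\varepsilon .
\]
It keeps two primal channels and no dual memory. Each layer applies $S_kA$ and its adjoint to one channel. If $n$ is a Gaussian field, every $\mc D_k$ can be taken to be the plain residual on a bounded detector.
\end{theorem}

\begin{theorem}[Lower bound]\label{lower}
Assume A.1--3. For every schedule and every network, the following limit exists and satisfies
\[
\lim_{N\to\infty}N^{-2}\,\E\|\hat x-x^\dagger\|_2^2\ge R(\Theta_1,\dots,\Theta_K).
\]
\end{theorem}

The proof of Theorem \ref{upper} identifies the dual subnetwork. Let $\rho$ be the centred residual in layer $k$, and let $\beta=\beta[\gamma_{k-1}]$. In the limit, $\rho$ is $n$ plus independent Gaussian noise of spectral density $1/\beta$. The subnetwork approximates
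\begin{equation}\label{dual}
y_k=\frac{\rho-\E[n\mid\rho]}{1-\beta\,e_n[\beta]},
\end{equation}
where the denominator acts as a filter. It depends on the layer through $\beta$, which accounts for the error still present in the image.

\subsection{Case study: cyclic ordered subsets}

Partition $[0,\pi)$ into $m\ge2$ blocks, each a finite union of intervals of positive length. Let $R^{\rm cyc}_K$ be the optimal error of $K$ layers that cycle through the blocks. Let $R^{\rm full}_K$ be the optimal error of $K$ full-batch layers.

\begin{theorem}\label{case}
Assume A.1--2.
\begin{enumerate}
\item[(a)] For every number of passes $P\ge1$, we have $R^{\rm full}_{mP}\le R^{\rm cyc}_{mP}\le R^{\rm full}_P$.
\item[(b)] Suppose that $n$ is Gaussian, the image is supported in the unit disc, and $\delta\ge\omega_1$. Then $R^{\rm full}_K=R^{\rm cyc}_K=R^{\rm full}_1$ for all $K\ge m$.
\item[(c)] Suppose that $n$ is Gaussian and $\delta<\omega_1$. Let the pixels be i.i.d., bounded and non-constant in the unit disc, and zero outside. Then $R^{\rm full}_m<R^{\rm cyc}_m<R^{\rm full}_1$.
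\end{enumerate}
\end{theorem}

\textbf{Remark.} The condition $\delta\ge\omega_1$ says that the number of views is at least the bandwidth times the radius in pixels. This is the classical angular sampling condition \cite{Natterer}. For the images in (c), one pass of subsets is therefore free exactly when unrolling cannot improve on post-processing. Below the threshold it is strictly better than the full batch at equal cost, and strictly worse at equal depth. In \cite{TMS}, LSPD trails LPD by $0.04$\,dB with 800 views and by $1.24$\,dB with 200 views. Those experiments use fan beams and clinical images, so the agreement is only qualitative.

\textbf{Scope.} Optimality is among the networks of A.3, and the optimal network uses the position as an input. We do not treat view-by-view interleaving, signal-dependent noise, receptive fields growing with $N$, rates of convergence, or training.

\appendix

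\section{The operator calculus}

This appendix shows that products of projections, back-projections and local filters split into a local part and a part with small entries. Appendix B shows that the second part produces Gaussian noise. Appendix C bounds what a subnetwork can do against that noise.

A matrix here means a sequence of complex matrices indexed by $N$. It is \emph{bounded} if its operator norm is $O(1)$ and its rows and columns vanish outside a bounded set of positions. Rapidly decaying tails outside such a set are cut off without comment. A bounded matrix is \emph{diffuse} if its largest entry tends to zero. It is \emph{negligible} if its Frobenius norm is $o(N)$. We write $W\approx W'$ if the difference is negligible. This relation is preserved by adjoints and by multiplication with bounded matrices.

On either lattice, a symbol $a(p,\xi)=\sum_h a_h(p)e^{ih\cdot\xi}$ in $C_c^\infty(\R^2\times\T^2)$ defines the \emph{local} matrix
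\[
(\Op(a)x)_i=\sum_h a_h(p_i)\,x_{i+h}.
\]
Since $p_{i+h}-p_i=O(|h|/N)$, we have $\Op(a)\Op(a')\approx\Op(aa')$ and $\Op(a)^*\approx\Op(\bar a)$. A \emph{test symbol} is an image symbol supported in $\{|\xi|<\pi,\ \xi_2\neq0\}$. Let $U$ be the unitary Fourier multiplier $e^{2iV\arg\xi}$ on images.

\begin{lemma}\label{ops}
The restriction of $A$ to any bounded set of positions is bounded. For test symbols $a,a'$ and a sinogram symbol $d$,
\begin{align}
U^\ell\Op(a)&\approx\Op(a\circ\kappa^\ell)\,U^\ell,\label{o1}\\
\Op(a)A^TA\Op(a')&\approx\textstyle\sum_\ell\Op\big(qa\,(a'\circ\kappa^\ell)\big)U^\ell,\label{o2}\\
A\Op(a)U^\ell&\approx A\Op(a\circ\kappa^{-\ell}),\label{o3}\\
\Op(d)A\Op(a)&\approx A\Op\big(a\,(d\circ\Pi)\big),\label{o4}\\
A\Op(a)A^T&\approx\Op(d_a),\qquad d_a(\Pi z)=q\textstyle\sum_\ell a(\kappa^\ell z).\label{o5}
\end{align}
The matrices $A\Op(a)$, $\Op(a)A^T$ and $\Op(a)U^\ell$ with $\ell\ne0$ are diffuse.
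\end{lemma}

\begin{proof}
\emph{Proof of \eqref{o1}.} Expanding $a$ in a Fourier series in $p$ reduces the claim to products $c(p)g(\xi)$. Put $M(\xi)=g(\xi)e^{2i\ell V\arg\xi}$. Moving $e^{i\eta\cdot p}$ to the left of the multiplier $M$ replaces it by
\[
M(\xi+\eta/N)=M(\xi)\,e^{2i\ell\delta\,\eta\cdot\xi^\perp/|\xi|^2}+O\big((1+|\eta|^2)/N\big).
\]
Integrating against $\hat c(\eta)$ gives \eqref{o1}, with an error of operator norm $O(1/N)$.

\emph{Proof of \eqref{o2}.} We use Parseval's identity in $s$ and Poisson summation in the angle, as in \cite{Stefanov}:
\[
(A^TA)_{jj'}=\frac1{2\pi N}\sum_{v=0}^{2V-1}\int_0^\infty\hat\varphi(\omega)^2e^{i\omega e_v\cdot(j-j')}d\omega
=\sum_{\ell\in\Z}\int q(\xi)\,e^{i\xi\cdot(j-j')+2i\ell V\arg\xi}\frac{d\xi}{(2\pi)^2}.
\]
Let $|j-j'|\le CN$. For $|\ell|$ above a constant, integration by parts in the angle bounds the $\ell$-th term by $O((|\ell|N)^{-r})$ for every $r$. The remaining terms are the entries of the bounded multipliers $qU^\ell$. This proves the boundedness of $A$ and, with \eqref{o1}, proves \eqref{o2}.

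\emph{Proof of \eqref{o3}.} Let $E$ be the difference of the two sides. Re-indexing the sum in \eqref{o2} gives $\Op(c)A^TE\approx0$ for every test symbol $c$. Hence $E^*E\approx0$. Its rank is $O(N^2)$, so $\operatorname{tr}E^*E=o(N^2)$.

\emph{Proof of \eqref{o4}.} Put $B_a=A\Op(\bar a)^*\approx A\Op(a)$. The Fourier transform in $s$ of its $j$-th column is exactly
\begin{equation}\label{col}
N^{-1/2}\hat\varphi(\omega)\,a(p_j,\omega e_v)\,e^{-i\omega e_v\cdot j}.
\end{equation}
A unit shift in $s$ multiplies this by $e^{i\omega}$. A unit shift in $v$ multiplies it by $e^{-i\pi\omega e_v^\perp\cdot p_j/\delta}$, with an error of column norm $O(1/N)$. The column decays rapidly in $s-e_v\cdot j$. So multiplication by $c(\theta_v,s/N)$ agrees with multiplication by $c(\theta_v,e_v\cdot p_j)$, with the same error. These three operations generate $\Op(d)$.

\emph{Proof of \eqref{o5}.} Choose a real test symbol $c$ equal to $1$ on the support of $a$. The left side is then $\approx B_aB_c^*$. Let
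\[
g(p)=\hat\varphi(\omega)\hat\varphi(\omega')\,a(p,\omega e_v)\,c(p,\omega'e_{v'}).
\]
Sum over $j$ by Poisson's formula, using \eqref{col}. Since $2\omega_1<2\pi$, all terms but the central one are $O(N^{-r})$ for every $r$. With $\lambda=N(\omega-\omega')$, the central term gives the entry at $(v,s),(v',s')$ as
\[
(2\pi)^{-2}\iint e^{i\lambda s/N}e^{i\omega'(s-s')}\,\hat g\big(\lambda e_v+\omega'N(e_v-e_{v'})\big)\,d\lambda\,d\omega'.
\]
Test symbols avoid the horizontal axis, so the argument of $\hat g$ has length at least a constant times $|\lambda|+|v-v'|$. The entry therefore decays rapidly in $v-v'$. Integration by parts gives rapid decay in $s-s'$, uniformly in $N$. For fixed offsets, the entry converges uniformly to a smooth compactly supported function of $(\theta_v,s/N)$, whose derivatives have the same decay. Thus $B_aB_c^*\approx\Op(d')$ for some symbol $d'$. We identify it below.

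\emph{Diffuseness.} The entries of $A\Op(a)$ and $\Op(a)A^T$ are $O(N^{-1/2})$. The Hessian of $\arg\xi$ has determinant $-|\xi|^{-4}\ne0$. By stationary phase, the entries of $\Op(a)U^\ell$ are uniformly $O(1/N)$ when $\ell\neq0$.

Finally, diffuse matrices have trace $o(N^2)$. So \eqref{o4} and \eqref{o2} give
\[
\int d\,d'=\lim N^{-2}\operatorname{tr}\big(\Op(d)B_aB_c^*\big)=\int qa\,(d\circ\Pi)
\]
for every $d$. Since $\Pi$ preserves measure locally, $d'=d_a$.
\end{proof}

Let $\mc A$ be the span of the local matrices, the diffuse matrices listed in Lemma \ref{ops}, and the negligible matrices. By the lemma, $\mc A$ is closed under products and adjoints. It is also closed under complex conjugation. Each element has a unique \emph{local part}.

\section{The Gaussian limit}

Let $H(\mathbf g)$ denote the multiple Wiener integral of a tensor $\mathbf g$, after symmetrization, with respect to all three white noises. The Wick product of $H(\mathbf g^1),\dots,H(\mathbf g^r)$ is $H(\mathbf g^1\otimes\cdots\otimes\mathbf g^r)$. We define two classes of real random fields recursively.
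\begin{itemize}
\item A local matrix applied to one of the white noises is both an \emph{atom} and a \emph{seed}.
\item A diffuse matrix applied to a seed is an atom. A fixed shift of an atom is an atom.
\item The site-by-site Wick product of two or more atoms is a seed.
\end{itemize}
An atom or seed is \emph{admissible} if all matrices used to build it lie in $\mc A$.

\begin{lemma}\label{wick}
The covariance matrices between atoms and seeds are bounded. Evaluate finitely many atoms at arbitrary sites, and group them into blocks. The expected product of the Wick products of the blocks equals its value for Gaussian variables with the same covariances, up to an error $o(1)$ that is uniform in the sites.
\end{lemma}

\begin{proof}
For a tensor with at least two indices, let $\|\cdot\|_\flat$ be its largest operator norm over all splittings of the indices into non-empty sets of inputs and outputs.

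This norm is submultiplicative when two tensors are joined along one index. Indeed, in any splitting of the result, one of the two tensors has an input and the other has an output. Treat the joining index as an output of the first and an input of the second. The result is then a composition of two operators, each tensored with an identity.

A diagonal tensor has $\|\cdot\|_\flat$ equal to its largest entry. Regard the kernel of an atom or seed as a tensor with the site as an extra index. It is built by joining bounded matrices and diagonal tensors of ones, so it has $\|\cdot\|_\flat=O(1)$. This bounds the covariance matrices. It also bounds the Frobenius norm of the kernel at each site.

Now fix a site $i$ and an atom of order at least two. Its kernel at $i$ has the form
\[
\mathbf g_i=\sum_jW_{ij}\,\mathbf g^1_j\otimes\cdots\otimes\mathbf g^r_j,\qquad r\ge2,
\]
with $W$ diffuse. It is obtained by joining the $r$ kernels to the diagonal tensor with entries $(W_{ij})_j$. Hence $\|\mathbf g_i\|_\flat\le C\max_j|W_{ij}|=o(1)$.

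By the diagram formula \cite[Chapter 3]{Janson}, the expected product is a sum of full contractions of the kernels. There is one term for each perfect matching of the indices that matches no two indices of the same block. The matchings that pair whole atoms with whole atoms sum to the Gaussian value.

In any other matching, some atom shares a non-empty proper subset of its indices with another atom. Contracting these two gives a tensor of Frobenius norm $o(1)$. By Cauchy--Schwarz, the remaining contractions multiply this by $O(1)$.
\end{proof}

\begin{lemma}\label{cov}
For admissible seeds $u,u'$, the matrix $\Cov(u,u')$ is local plus negligible. For admissible atoms $g,g'$, the matrix $\Cov(g,g')$ lies in $\mc A$.
\end{lemma}

\begin{proof}
We use induction on the depth of the construction. The claim for atoms follows from the claim for their seeds, because $\Cov(Wu,W'u')=W\Cov(u,u')W'^T$. If either seed has order one, the claim is immediate, since different orders are orthogonal.

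Otherwise $u$ and $u'$ are both Wick products. Lemma \ref{wick} gives $\Cov(u,u')=Q+E$, where the entries of $E$ are uniformly $o(1)$. The matrix $Q$ is a sum, possibly empty, of entrywise products of at least two covariance matrices of earlier atoms. Thus $Q$ is bounded, and its rows have $\ell^1$ norm $O(1)$.

An entrywise product of local matrices is local. The entrywise product of a diffuse or negligible matrix with a bounded matrix is negligible. By induction, $Q$ is local plus negligible.

It remains to show that $E$ is negligible. It is diffuse, so $Eu'$ is an atom, though perhaps not an admissible one. A block of one atom cannot be paired with a block of two or more. Lemma \ref{wick} therefore gives, uniformly in $i$,
\[
\sum_jE_{ij}(Q_{ij}+E_{ij})=\E[(Eu')_i\,u_i]=o(1).
\]
Also $\sum_jE_{ij}Q_{ij}=o(1)$, by the $\ell^1$ bound. Hence $\sum_jE_{ij}^2=o(1)$ on each of the $O(N^2)$ rows.
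\end{proof}

\paragraph{The limit space.}
Fix one lattice. At each position $p$, attach to every admissible atom a Gaussian field on $\Z^2$. These fields are centred and jointly stationary, and their covariances are given by the local parts in Lemma \ref{cov}, frozen at $p$. Call this family $\Gamma_p$.

At a fixed offset, the true covariances converge to these values in mean square over the sites. Choose a site uniformly in a bounded box of positions. By Lemma \ref{wick}, its position and the values of finitely many atoms near it converge in law, with all moments, to $(p,\Gamma_p)$.

Let $\mc H$ be the complex $L^2$ space of functions of $(p,\Gamma_p)$, with measure $dp$ in the position. On the sinogram side only $0<\theta<\pi$ matters. By shifting $\Gamma_p$, each element of $\mc H$ defines a stationary field at each position. An element is \emph{centred} if its mean vanishes at almost every position.

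A centred element $f$ has a spectral density $s_f(p,\xi)$, because each Wick product has one. Bounded measurable symbols $a$ therefore act on it, with $\|af\|^2=\int|a|^2s_f$. A \emph{module} is a closed subspace of centred elements that is invariant under symbols and under conjugation.

A \emph{polynomial field} is a polynomial in admissible atoms whose coefficients are $C_c^\infty$ functions of the position. These fields are dense in $\mc H$, and $N^{-2}\E\|\pi\|_2^2\to\|\pi\|^2$ for each such field $\pi$. We say that random fields $f^N$ \emph{converge} to $f\in\mc H$ if, for each $\varepsilon>0$, some polynomial field $\pi$ satisfies
\[
\limsup_N N^{-2}\E\|f^N-\pi\|_2^2\le\varepsilon,\qquad\|f-\pi\|^2\le\varepsilon .
\]
In that case $N^{-2}\E\|f^N\|_2^2\to\|f\|^2$. From now on, $A$, $A^T$ and the white noises are used with cutoffs to large bounded sets of positions.

\begin{lemma}\label{limit}
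\begin{enumerate}
\item[(a)] Textures converge. Local maps preserve convergence and commute with the limit.
\item[(b)] The elements of $\mc A$, and also $A$ and $A^T$, preserve convergence and induce bounded operators between the limit spaces. Both $A$ and $A^T$ annihilate the space $\mc C$ of deterministic functions of the position.
\item[(c)] Let $\mc I_0$ be the module generated by the admissible seeds. Let $\mc G_0$ be generated by the admissible atoms $Wu$ with $W$ diffuse. Then $\mc H=\mc C\oplus\mc G_0\oplus\mc I_0$. Given the position, $\mc G_0$ is Gaussian and independent of the white noises. Diffuse elements of $\mc A$ map $\mc I_0$ into $\mc G_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a texture, approximate $F$ in $L^2$ by polynomials in $\zeta$ with smooth coefficients.

For a local map $f$, the Lipschitz bound reduces the claim to polynomial inputs $\pi$. Choose a polynomial field $\pi'$ close to $f(\pi)$ in $\mc H$. Convergence in law with bounded moments gives $N^{-2}\E\|f(\pi)-\pi'\|_2^2\to\|f(\pi)-\pi'\|^2$.

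(b) By boundedness it suffices to treat polynomial fields. By Lemma \ref{wick}, a Wick product of admissible atoms converges to the corresponding Wick polynomial of $\Gamma_p$. Hence, up to an error that converges to zero, a polynomial field is a smooth function of the position plus a sum of terms $Wu$. Here $W\in\mc A$ and $u$ is an admissible seed.

For $W'\in\mc A$, split $W'W$ into its local, diffuse and negligible parts. Applied to $u$, the first gives a limit of polynomial fields. The second gives atoms. The third gives a field converging to zero, because $\Cov(u,u)$ is bounded.

On a smooth function of the position, $\Op(a)$ acts in the limit as multiplication by $a(p,0)$. The matrices $A$, $A^T$ and the diffuse generators of $\mc A$ send such a function to zero. Indeed, each is unchanged in the limit if we first apply a smooth multiplier that vanishes near frequency zero.

Finally, by \eqref{col}, we can choose a test symbol $a$ so that $A$ and $A\Op(a)$ differ, up to a negligible matrix, only on the views within $\varepsilon$ of the axis. The difference has squared Frobenius norm $O(\varepsilon N^2)$. So it is small on fields with bounded covariance. This proves the claim for $A$, and likewise for $A^T$.

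(c) The module $\mc I_0$ consists of the white noises and all Wiener chaoses of $\Gamma_p$ of order at least two. The first chaos is spanned by the white noises and $\mc G_0$. These two parts are orthogonal, hence independent, because $\Cov(Wu,\zeta)=W\Cov(u,\zeta)$ has no local part. The last claim holds on local matrices applied to seeds, and these span a dense subspace of $\mc I_0$.
\end{proof}

In the limit we let $U$ act on the part of a centred field with frequencies in $|\xi|<\pi$. Test symbols exhaust this part, and $U$ is unitary on it by \eqref{o1}. The relations of Lemma \ref{ops} become identities. By dominated convergence they extend to bounded measurable symbols:
\begin{equation}\label{rules}
U^\ell a=(a\circ\kappa^\ell)U^\ell,\quad A^TA=q\sum_\ell U^\ell,\quad AU^\ell=A,\quad dA=A\,(d\circ\Pi),\quad A^Td=(d\circ\Pi)A^T .
\end{equation}

Let $f,f'\in\mc I_0$ and $W,W'\in\mc A$. By Lemma \ref{limit}(c), only the local part of $W^*W'$ contributes to $\langle Wf,W'f'\rangle$. Combined with \eqref{o1}--\eqref{o5}, this gives the rule used in all the remaining proofs.

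\begin{quote}
\textbf{Aliasing rule.} On the image side, the spaces $U^\ell\mc I_0$ $(\ell\neq0)$ and $A^T\mc I_0$ lie in $\mc G_0$. They are mutually orthogonal, also after symbols are applied. On the sinogram side, $A\mc I_0\subset\mc G_0$. For $f\in\mc I_0$ on the appropriate lattice,
\begin{equation}\label{spectra}
s_{U^\ell f}=s_f\circ\kappa^\ell\ \ (|\xi|<\pi),\qquad s_{A^Tf}=q\,(s_f\circ\Pi),\qquad s_{Af}(\Pi z)=q\sum_\ell s_f(\kappa^\ell z).
\end{equation}
\end{quote}

\section{A denoising lemma}

On the image side put $T=X$, $\mc G=\mc G_0$ and $\mc I=\mc I_0$. On the sinogram side put $T=n$, and obtain $\mc G$ and $\mc I$ by moving the module of $\zeta'$ from $\mc I_0$ to $\mc G_0$. In both cases $\mc H=\mc C\oplus\mc G\oplus\mc I$. The texture $T$ lies in $\mc I$ and is a function of a white noise $\zeta$ that is independent of $\mc G$.

Let $\gamma\ge0$ be bounded and even in the frequency. A \emph{$\gamma$-channel} is a module $\mc R$ whose elements all have the form
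\begin{equation}\label{gch}
G=hT+Z,\qquad Z\in\mc G,\qquad |h|^2\le\gamma\,s_Z .
\end{equation}
We may take $h=0$ where $s_T=0$. Then $h$ and $Z$ depend linearly on $G$. Since $\|h\|_{L^2}\le C\|Z\|$, it suffices to verify \eqref{gch} on a dense subspace.

\begin{lemma}\label{den}
Let $\mc R$ be a $\gamma$-channel. Let $\mc F\subset\mc H$ consist of the functions of the position and of the fields in $\mc R$, and put $\mc J=\mc F\cap\mc I$. Write $e=e_T[\gamma]$ and $\tau=\tau_T[\gamma]$.
\begin{enumerate}
\item[(a)] $\mc F=\mc C+\mc R+\mc J$.
\item[(b)] $s_{T-f}\ge e$ for every centred $f\in\mc F$.
\item[(c)] $s_{hT+I}\ge|h|^2\tau$ for every $I\in\mc J$ and every bounded symbol $h$.
\item[(d)] Suppose that $\mc R$ is generated by one real field $hT+Z$, with $|h|^2=\gamma s_Z$ and with $s_Z>0$ wherever $\gamma>0$. Then some $\hat T\in\mc F$ has $s_{T-\hat T}=e$, and some $I^\star\in\mc J$ has $s_{T-I^\star}=\tau$.
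\end{enumerate}
Moreover, $e_T[\gamma]$ and $\tau_T[\gamma]$ are non-increasing in $\gamma$.
\end{lemma}

\begin{proof}
(a) The components $Z$ of the elements of $\mc R$ form a module $\mc Z$. It is closed because $\|G\|\le C\|Z\|$. Every $f\in\mc F$ is a function of $(p,\zeta,\mc Z)$. Given $p$, the orthogonal complement of $\mc Z$ in $\mc G$ is independent of $(\zeta,\mc Z)$. So the projection of $f$ on $\mc G$ is some $Z\in\mc Z$. Subtract from $f$ its mean and the element of $\mc R$ with this $Z$. What remains lies in $\mc J$.

(b) It suffices to fix a position and countably many elements $G_i=h_iT+Z_i$. Put $c_i=h_i/\sqrt\gamma$, with $0/0=0$. Applying \eqref{gch} to linear combinations shows that the spectral matrix $\Sigma$ of $(Z_i)$ satisfies $\Sigma\succeq cc^*$. Without changing the joint law, we may therefore write
\[
Z_i=c_i\nu+Z_i',\qquad G_i=c_iY+Z_i',
\]
with $Y$ as in \eqref{channel}. Here $Z'$ is Gaussian with spectral matrix $\Sigma-cc^*$ and is independent of $(\zeta,\nu)$.

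Let $\hat T=\E[T\mid Y]$ and $\Delta=T-\hat T$. The field $\Delta$ is orthogonal to all functions of $(Y,Z')$. This gives (b).

(c) Since $\Delta\perp Y$, the cross-spectrum of $\Delta$ and $\nu$ is $-\sqrt\gamma\,e$. Define
\begin{equation}\label{ext}
I^\star=\frac{\hat T-e\sqrt\gamma\,Y}{1-\gamma e},\qquad\text{so that}\qquad T-I^\star=\frac{\Delta+e\sqrt\gamma\,\nu}{1-\gamma e}.
\end{equation}
The second formula shows that $T-I^\star$ is orthogonal to $\nu$, and hence so is $I^\star$. It also shows that $T-I^\star$ has spectral density $(e-\gamma e^2)/(1-\gamma e)^2=\tau$. Finally, $T-I^\star$ is orthogonal to every function of $(Y,Z')$ that is orthogonal to $\nu$.

An element $I\in\mc J$ is such a function. Indeed, it is a function of $(\zeta,Z)$ orthogonal to $Z$, and $\nu$ is linear in $Z$ up to an independent term. So the decomposition
\[
hT+I=h(T-I^\star)+(hI^\star+I)
\]
is orthogonal at every frequency. This gives (c).

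(d) Filtering the generator gives the part of $Y$ with frequencies in $\{\gamma>0\}$. The rest of $Y$ is independent noise. Hence $\hat T$ and $I^\star$ lie in $\mc F$. The field $I^\star$ is orthogonal to $\mc Z$, and so to all of $\mc G$ by the argument for (a).

The proofs of (b) and (c) use only that the noise is Gaussian and independent of $\zeta$. If $\gamma\le\gamma'$, the observation \eqref{channel} satisfies \eqref{gch} with $\gamma'$. Applying (b) and (c) for $\gamma'$ to its $\hat T$ and $I^\star$ proves monotonicity.
\end{proof}

\section{Proof of Theorem \ref{upper}}

We first construct the network in the limit spaces. Write $\beta_k=\beta[\gamma_{k-1}]$. The primal state is a pair $(G_k,I_k)$ with two properties, on a bounded set containing the support of the image.
\begin{itemize}
\item The field $G_k$ has frequencies in $\{\gamma_k>0\}$. There it equals $qX+Z_k$, with $Z_k\in\mc G$ and $s_{Z_k}=q^2/\gamma_k$.
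\item The field $I_k$ lies in $\mc I$, and $s_{X-I_k}=\tau_X[\gamma_k]$.
\end{itemize}
Both hold for $G_0=I_0=0$.

In layer $k$, the centred residual at the angles in $\Theta_k$ is
\[
\rho=b-\E b-AI_{k-1}=n+\big(\sigma\zeta'+A(X-I_{k-1})\big).
\]
By the aliasing rule, the bracket lies in $\mc G$ and has spectral density $1/\beta_k$. Lemma \ref{den}(d) gives a function $I'\in\mc I$ of $\rho$ with $s_{n-I'}=\tau_n[\beta_k]$ at these angles. Set $y_k=\rho-I'$. By \eqref{ext}, this is \eqref{dual}. If $n$ is Gaussian then $I'=0$. The mean need not be subtracted in that case, because $A^T$ annihilates it.

By \eqref{rules},
\[
A^TS_ky_k+\one_k\,qI_{k-1}=\one_k\Big(qX+A^T(\sigma\zeta'+n-I')+q\sum_{\ell\ne0}U^\ell(X-I_{k-1})\Big).
\]
By the aliasing rule, the terms after $qX$ lie in $\mc G$. Where $\one_kq>0$, their total spectral density is
\[
q\big(\sigma^2+\tau_n[\beta_k]\circ\Pi\big)+q^2\sum_{\ell\neq0}\tau_X[\gamma_{k-1}]\circ\kappa^\ell=\frac{q^2}{\Phi[\gamma_{k-1}]} .
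\]
So we may set
\[
G_k=A^TS_ky_k+\one_k\,qI_{k-1}+(1-\one_k)G_{k-1},
\]
and obtain $I_k$ from $G_k$ by Lemma \ref{den}(d). The last layer outputs $\E x^\dagger+\E[X\mid G_K]$, whose error is $\int e_X[\gamma_K]$.

It remains to satisfy A.3. Each step above produces a square-integrable function of the position and of the input fields of one subnetwork. Such a function is an $L^2$ limit of Lipschitz functions of the position and a finite patch. Choose these approximations from the last subnetwork to the first. At each stage the later subnetworks are already fixed and Lipschitz, and the operators are bounded. So the effect on the output can be made as small as we wish. By Lemma \ref{limit}, the error of the resulting network converges to its value in $\mc H$. \qed

\section{Proof of Theorem \ref{lower}}

By Lemma \ref{limit}, all states of the network converge, and so does its error. We construct channels that contain everything it can have received.

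Put $\bar b=AX+n+\sigma\zeta'$ and $\mc R_0=\{0\}$. For each channel $\mc R_k$, let $\mc F_k$ and $\mc J_k$ be as in Lemma \ref{den}. Primes mark the sinogram side. Define the modules
\begin{align*}
\mc R'_k&:\ \text{generated by }\bar b\text{ and }A\mc J_{k-1},\\
\mc M_k&:\ \text{generated by }A^T\bar b,\ A^T\mc J'_k\text{ and }U^\ell\mc J_{k-1}\ (\ell\ne0),\\
\mc R_k&=\one_k\mc M_k\oplus(1-\one_k)\mc R_{k-1}.
\end{align*}
Generators are taken with bounded support in the position. By induction, all these spaces increase with $k$, and $\mc R_k\subset\mc M_k$.

\paragraph{Step 1: $\mc R_k$ is a $\gamma_k$-channel.}
Assume this for $k-1$. Write $\tau=\tau_X[\gamma_{k-1}]$ and $\beta=\beta[\gamma_{k-1}]$. By \eqref{rules}, a dense subspace of $\mc R'_k$ consists of the fields
\[
d\bar b+AI=dn+\Big(\sigma d\zeta'+A\big((d\circ\Pi)X+I\big)\Big),\qquad I\in\mc J_{k-1}.
\]
The bracket lies in $\mc G$. By \eqref{spectra} and Lemma \ref{den}(c), its spectral density is at least
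\[
|d|^2\Big(\sigma^2+q\sum_\ell\tau\circ\kappa^\ell\Big)=|d|^2/\beta .
\]
So $\mc R'_k$ is a $\beta$-channel.

Next take a finite combination of generators of $\mc M_k$, with symbols as coefficients. Condition \eqref{gch} is pointwise. We may therefore check it on a small cell of phase space where $\Pi$ is injective. There every symbol has the form $d\circ\Pi$. On the cell, the combination equals
\[
A^T(d\bar b+I')+\sum_{\ell\ne0}U^\ell I_\ell,\qquad I'\in\mc J'_k,\quad I_\ell\in\mc J_{k-1}.
\]
Put $h=q\,(d\circ\Pi)$, which is invariant under $\kappa$. By \eqref{rules}, this field is $hX+Z$ with
\[
Z=\sigma A^Td\zeta'+A^T(dn+I')+\sum_{\ell\neq0}U^\ell(hX+I_\ell).
\]
By the aliasing rule, these terms are orthogonal and lie in $\mc G$. We apply \eqref{spectra}, and Lemma \ref{den}(c) on both lattices:
\[
s_Z\ge q\,|d\circ\Pi|^2\big(\sigma^2+\tau_n[\beta]\circ\Pi\big)+|h|^2\sum_{\ell\ne0}\tau\circ\kappa^\ell .
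\]
By \eqref{Phi}, this says $|h|^2\le\Phi[\gamma_{k-1}]\,s_Z$. Hence $\mc M_k$ is a $\Phi[\gamma_{k-1}]$-channel, and $\mc R_k$ is a $\gamma_k$-channel.

\paragraph{Step 2: every component of $x_k$ lies in $\mc F_k$, and every component of $y_k$ lies in $\mc F'_k$.}
Assume this for $k-1$. By Lemma \ref{den}(a),
\[
x_{k-1}\in\mc C+\mc R_{k-1}+\mc J_{k-1}.
\]
The operator $A$ annihilates $\mc C$ and maps $\mc J_{k-1}$ into $\mc R'_k$. For $\mc R_{k-1}\subset\mc M_{k-1}$, it suffices to consider the generators multiplied by a test symbol $a$. By \eqref{o5}, $AaA^T\bar b$ lies in the module of $\bar b$, and $AaA^T\mc J'_{k-1}\subset\mc J'_{k-1}$. By \eqref{o3}, $AaU^\ell\mc J_{k-2}\subset A\mc J_{k-2}$. Thus $Ax_{k-1}\in\mc F'_k$. The other inputs of $\mc D_k$ also lie in $\mc F'_k$, so $y_k\in\mc F'_k$.

By Lemma \ref{den}(a) again, $y_k\in\mc C+\mc R'_k+\mc J'_k$. The operator $A^T$ annihilates $\mc C$, and it maps $\mc J'_k$ and the module of $\bar b$ into $\mc M_k$. For $I\in\mc J_{k-1}$,
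\[
A^TAI=qI+q\sum_{\ell\neq0}U^\ell I\in\mc J_{k-1}+\mc M_k .
\]
Since $A^TS_k=\one_kA^T$, the back-projection $A^TS_ky_k$ lies in the closure of $\mc J_{k-1}+\one_k\mc M_k$. This is contained in $\mc F_k$, so $x_k\in\mc F_k$.

\paragraph{Step 3.}
The output lies in $\mc F_K$. Any error in its mean only adds to the risk. Lemma \ref{den}(b) therefore gives $\|\hat x-x^\dagger\|^2\ge\int e_X[\gamma_K]$. \qed

\section{Proof of Theorem \ref{case}}

(a) By Lemma \ref{den}, the map $\Phi$ is monotone. For any schedule, induction gives
\[
\gamma_{k-1}\le\gamma_k\le\Phi[\gamma_{k-1}].
\]
It follows that $\gamma^{\rm cyc}_k\le\gamma^{\rm full}_k$. Every direction is updated once in each pass, so $\gamma^{\rm cyc}_{m(P+1)}\ge\Phi[\gamma^{\rm cyc}_{mP}]$. Hence $\gamma^{\rm cyc}_{mP}\ge\gamma^{\rm full}_P$. The claim follows because $e_X$ is non-increasing.

(b) For Gaussian $n$, the term $\tau_n=s_n$ does not depend on $\beta$. In the pass band, $\kappa$ moves the position by $2\delta/|\xi|>2$. So for $p$ in the disc, the sum in \eqref{Phi} vanishes and $\Phi[\gamma]=\Phi[0]$. After one pass, $\gamma_K=\Phi[0]$ on the disc.

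(c) Let $T$ be a centred, bounded, non-constant i.i.d.\ field with variance $S$. We need two strict inequalities.

\emph{First, if $\gamma$ is not zero almost everywhere, then $\tau_T[\gamma]<S$ almost everywhere.} Suppose instead that $e_T[\gamma]=S/(1+\gamma S)$ on a symmetric set $E$ of positive measure. On $E$, the Bayes error then coincides with the error of the Wiener filter. So the field
\[
D=\one_E\,\frac{T-S\sqrt\gamma\,\nu}{1+\gamma S}
\]
has $\E[D_0\mid Y]=0$. The joint cumulant of $D_0$ with $r$ copies of $Y_0$ therefore vanishes for every $r$. For $r\ge2$ the Gaussian noise does not contribute, and this cumulant is a positive multiple of
\[
c_{r+1}\int_E\frac{(\sqrt\gamma)^{*r}}{1+\gamma S}\,d\xi .
\]
Here $c_{r+1}$ is the cumulant of $T_0$ of order $r+1$, and $*$ is convolution on $\T^2$.

The function $\sqrt\gamma*\sqrt\gamma$ is continuous and positive at the origin. So $(\sqrt\gamma)^{*r}$ is positive everywhere for all large $r$. It follows that $c_{r+1}=0$ for all large $r$. Then $\log\E e^{\lambda T_0}$ is a polynomial of degree at least two, which is impossible for a bounded variable.

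\emph{Second, if $\gamma'\ge\gamma$ with strict inequality on a set of positive measure, then $\int e_T[\gamma']<\int e_T[\gamma]$.} Add to $Y$ an observation $\tilde Y=\sqrt{\gamma'-\gamma}\,T+\tilde\nu$ with independent white noise. By Cauchy--Schwarz, all filtered combinations of the pair satisfy \eqref{gch} with $\gamma'$. Improve $\hat T$ by linear regression on $\tilde Y-\sqrt{\gamma'-\gamma}\,\hat T$. Lemma \ref{den}(b) gives
\[
e_T[\gamma']\le\frac{e_T[\gamma]}{1+(\gamma'-\gamma)\,e_T[\gamma]} .
\]
Also $e_T[\gamma]\ge e_T[\sup\gamma]$. The latter is the error of scalar denoising at a finite signal-to-noise ratio, so it is positive. This proves the second inequality.

Since $\delta<\omega_1$, each block contains a set of phase-space points $z$ of positive measure for which $q>0$ and both $z$ and $\kappa z$ lie over the disc. Both $\gamma_1^{\rm cyc}(p,\cdot)$ and $\gamma_1^{\rm full}(p,\cdot)$ are nonzero at every position of the disc. By the first inequality, $\Phi[\gamma_1]>\Phi[0]$ at almost all of these points $z$, for both schedules. In the second block this gives
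\[
\gamma_m^{\rm cyc}=\Phi[\gamma_1^{\rm cyc}]>\Phi[0]=\gamma_1^{\rm full}.
\]
In the first block it gives
\[
\gamma_m^{\rm full}\ge\Phi[\gamma_1^{\rm full}]>\Phi[0]=\gamma_m^{\rm cyc}.
\]
By the proof of (a), $\gamma_1^{\rm full}\le\gamma_m^{\rm cyc}\le\gamma_m^{\rm full}$ everywhere. Applying the second inequality at each position yields $R^{\rm full}_m<R^{\rm cyc}_m<R^{\rm full}_1$. \qed

\end{document}
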